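\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\def\vm{v^{\rm mean}}
\def\dist{{\rm dist}}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cF{\mathcal F}
\def\E{\mathsf E}

\title{Dynamic Coalitional TU Games:\\ The Last Objection in Distributed Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bargaining protocol of Bauso and Nedi\'c for the average game.
Each player averages his neighbors' proposals and projects the result on the
constraints of his own coalitions, whose values are running sample means. We
ask whether the coalitions ever stop objecting. Without noise they may object
forever. We show that noise changes this. Assume the usual network conditions,
a fixed grand coalition value, bounded i.i.d.\ values, and a full-dimensional
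core of the average game. Then, with probability~1, every coalition with a
nonconstant value objects only finitely often and ends with strictly more than
its mean value. The allocations converge geometrically, although the sample
means have errors of order $t^{-1/2}$. The first part of the paper proves this,
together with a version for stationary ergodic values. The second part treats
the time $\tau$ of the last such objection for i.i.d.\ values. Its tail is at
most $T^{-1/2+o(1)}$, and it is $O(T^{-1/2})$ if no two nonconstant values are
perfectly correlated. The order $T^{-1/2}$ is attained from an open set of
initial allocations if the coalitions' values are independent and a coalition
with a nonconstant value defines a facet of the core.
\end{abstract}

\section{Introduction}

A coalitional game with transferable utility (TU) assigns a value to each group
of players~\cite{VM}. Its core consists of the divisions of the total value
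that give every group at least what it could obtain alone. In applications such
as joint ordering and energy sharing~\cite{BN,RG}, the values are uncertain,
and the players may have to estimate them while they negotiate.

Bauso and Nedi\'c~\cite{BN} proposed a distributed protocol for this situation.
In each round, a player averages the proposals of his neighbors. If the average
gives one of his coalitions less than the current sample mean of its value, he
replaces it by the nearest acceptable allocation. We then say that the
coalitions whose constraints are tight at his new proposal \emph{object}. It is
shown in~\cite{BN} that the proposals converge to a random point of the core of
the average game, provided this core is full-dimensional. The theorem gives no
rate and does not say where in the core the limit lies.

In this paper, we ask whether there is a last objection, and when it occurs.
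One might expect that there is none. With constant values, the protocol can
approach the boundary of the core from outside and never reach it. With random
values, the constraints also keep moving, by distances of order $t^{-1/2}$.

We show that this motion is what ends the objections. We assume throughout that
the values are bounded, the grand coalition value is fixed, the core is
full-dimensional, and the network satisfies the conditions of~\cite{BN}. For
i.i.d.\ values with arbitrary dependence between coalitions,
Theorem~\ref{thm:finite} shows that every coalition with a nonconstant value
ends with a strictly positive premium over its mean and objects only finitely
often. As a result, the convergence is geometric. If all proper coalitions have
nonconstant values, the limit is in the relative interior of the core, and the
average proposal equals the limit after finitely many rounds. The theorem also
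covers stationary ergodic values, with nonconstancy replaced by a condition on
partial sums.

We then consider, for i.i.d.\ values, the time $\tau$ of the last objection by
a coalition with a nonconstant value, and the smallest premium $\pi_{(1)}$ of
such a coalition. If no two nonconstant values are perfectly correlated,
Theorem~\ref{thm:upper} gives
\[
\Pr(\tau\ge T)=O(T^{-1/2}),\qquad \Pr(\pi_{(1)}\le\epsilon)=O(\epsilon).
\]
For arbitrary correlations, the same bounds hold with an arbitrarily small loss
in the exponents. Theorem~\ref{thm:lower} gives matching lower bounds from an
open set of initial allocations, for instance when the values are independent
and a coalition with a nonconstant value defines a facet of the core. In that
case $\tau$ is finite but has infinite mean. The exponent $1/2$ does not depend
on the number of players, the network, or the angles of the core.

Our work is related to constrained consensus, where geometric rates are known
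for fixed constraint sets~\cite{NOP,NL}. Our first lemma adapts that analysis
to moving sets. Raja and Grammatico~\cite{RG} extend the protocol to more
general operators and prove asymptotic convergence for robust games with
finitely many characteristic functions. Tran et al.~\cite{Tran} find a point in
the expected core of a strictly convex game by a centralized algorithm built on
confidence sets. The protocol studied here uses no confidence sets or safety
margins.

Our work is also related to finitely convergent projection methods, which
tighten the constraints or overshoot them by a slowly vanishing
amount~\cite{DPI,KRZ,Behling}. There, the perturbation is designed to point
into the feasible set. Here it has mean zero, and under negative correlation
the constraints at a corner may never tighten together. Our main tool is a
family of weighted sums of surpluses that no nearby objection can decrease. It
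turns a small premium into a persistence event for a random walk. The exponent
$1/2$ for such events goes back to Sparre Andersen~\cite{SA}, and the larger
exponents for cones are treated in~\cite{DW}. To our knowledge, none of the
three theorems was known for this protocol.

Section~\ref{sec:game} describes the protocol and proves two preliminary
estimates. Section~\ref{sec:finite} shows that the objections end, and
Section~\ref{sec:tail} bounds the time this takes. Section~\ref{sec:example}
applies the results to a simulation scenario of~\cite{BN}, and
Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}. The players form the set $N=\{1,\dots,n\}$, with $n\ge2$. We
write $\cS$ for the family of nonempty proper subsets of $N$, and $m=|\cS|$.
The word coalition refers to a member of $\cS$. The incidence vector of $S$ is
$e_S$, and $\tilde e_S=e_S-\frac{|S|}{n}e_N$. We write $x'$ for the transpose,
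$\|\cdot\|$ for the Euclidean norm, and $P_X$ for the projection on $X$. The
letters $K$ and $c$ denote positive deterministic constants that depend on the
data of the problem and may change from line to line. Numbered constants are
fixed.

\section{Average Game and Objections}\label{sec:game}

\subsection{Problem Formulation and Bargaining Process}

The grand coalition has a fixed value $v_N$, so a game is a vector
$\eta\in\mathbb R^{\cS}$. Let $H=\{x\in\mathbb R^n\mid e_N'x=v_N\}$. The
bounding set of player $i$ and the core are
\[
X_i(\eta)=\{x\in H\mid e_S'x\ge\eta_S\text{ for all }S\in\cS\text{ with }i\in S\},
\qquad C(\eta)=\bigcap_{i\in N}X_i(\eta).
\]
The set $X_i(\eta)$ is nonempty, since it contains
$\frac{v_N}{n}e_N+\lambda\tilde e_{\{i\}}$ for large $\lambda$.

The players observe random games $v(1),v(2),\dots$ and form the means
$\bar v(t)=\frac1t\sum_{k=1}^tv(k)$. The protocol of~\cite{BN}, with time
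starting at~1, is
\begin{equation}\label{eq:protocol}
w^i(t)=\sum_{j=1}^na_{ij}(t)x^j(t),\qquad
x^i(t+1)=P_{X_i(\bar v(t))}[w^i(t)].
\end{equation}
We take $x^i(1)\in H$. This loses nothing, because projecting the initial
allocations on $H$ does not change the later ones.

\begin{assumption}\label{as:net}
The matrices $A(t)=[a_{ij}(t)]$ are deterministic and doubly stochastic, with
positive diagonals. Their positive entries are at least $\alpha>0$. There is an
integer $Q$ such that, over any $Q$ consecutive rounds, the links with a
positive weight form a strongly connected graph.
\end{assumption}

\begin{assumption}\label{as:val}
The sequence $\{v(t)\}$ is uniformly bounded, stationary and ergodic, with mean
$\vm$. The initial allocations are uniformly bounded and independent of
$\{v(t)\}$.
\end{assumption}

Let $g_S(x)=e_S'x-\vm_S$ be the surplus of $S$ at $x$.

\begin{assumption}\label{as:int}
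There is $\hat z\in H$ with $\delta:=\min_{S\in\cS}g_S(\hat z)>0$.
\end{assumption}

Assumptions~\ref{as:net} and~\ref{as:int} are the network and interior
conditions of~\cite{BN}. Assumption~\ref{as:val} is stronger than the
corresponding condition there, which asks only that $\bar v(t)$ converge. All
three assumptions are in force from now on. We define
\[
\xi(t)=\bar v(t)-\vm,\qquad W(t)=t\,\xi(t),\qquad
y(t)=\frac1n\sum_{i=1}^nx^i(t),\qquad u^i(t)=x^i(t+1)-w^i(t).
\]
The constraint of $S$ in round $t$ reads $g_S(x)\ge\xi_S(t)$.

We say that $S$ \emph{objects at time $t$} if some $i\in S$ has $u^i(t)\neq0$
and $g_S(x^i(t+1))=\xi_S(t)$. The optimality conditions for the projection give
\begin{equation}\label{eq:kkt}
u^i(t)=\sum_{S\ni i}\lambda_S^i(t)\,\tilde e_S,\qquad \lambda^i_S(t)\ge0,
\end{equation}
where $\lambda_S^i(t)>0$ only if $S$ objects at time $t$ and
$g_S(x^i(t+1))=\xi_S(t)$. By double stochasticity,
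$y(t+1)-y(t)=\frac1n\sum_iu^i(t)$.

A coalition $S$ is \emph{constant} if $v_S(1)=\vm_S$ with probability~1. It is
\emph{fluctuating} if the family of laws of $W_S(t)$, $t\ge1$, is not tight.
For i.i.d.\ values, the central limit theorem shows that every nonconstant
coalition is fluctuating. We let $\tau$ be the supremum of the times at which a
fluctuating coalition objects, with $\tau=0$ if there are none.

\subsection{Motivations}

Take two players with constant values $v_{\{1\}}=1$, $v_{\{2\}}=0$ and
$v_N=2$. Let all weights be $1/2$, and let both players start at $(0,2)$. The
average proposal gives player~1 the amount $1-2^{1-t}$ in round $t$. Thus
$\{1\}$ objects in every round, and its limiting surplus is zero.

Now add noise to $v_{\{1\}}$. From time to time the sample mean overestimates
the true mean, and player~1 obtains a concession. He does not return it when
the estimate falls, so he should end with a positive premium. With more
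players, this argument breaks down. A concession to one coalition is paid for
by others, and no individual surplus is monotone.

\subsection{Preliminary Results}

We use Hoffman's bound~\cite{Hoffman} in the following form. There is $\mu$,
depending only on $n$, such that whenever $C(\eta)\neq\emptyset$,
\begin{equation}\label{eq:hoffman}
\dist(x,C(\eta))\le\mu\max_{S\in\cS}(\eta_S-e_S'x)_+\qquad\text{for all }x\in H.
\end{equation}
Since projections are nonexpansive, we also have
\begin{equation}\label{eq:fejer}
\max_i\|x^i(s+1)-z\|\le\max_i\|x^i(s)-z\|\qquad\text{for all }z\in C(\bar v(s)).
\end{equation}
We measure the remaining noise by
\[
\rho(t)=\frac1t+\sup_{s\ge t/2}\|\xi(s)\|_\infty .
\]
This sequence is nonincreasing, and it tends to zero with probability~1 by the
ergodic theorem. The first lemma shows that the players follow the moving core
within $O(1/t)$.

\begin{lemma}\label{lem:track}
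There is $K_0$ such that, whenever $\rho(t)\le\delta$, some
$p(t)\in C(\bar v(t))$ satisfies $\|x^i(t)-p(t)\|\le K_0/t$ for all $i$.
\end{lemma}

\begin{proof}
For a game $\eta$ with a nonempty core, let
\[
D(s,\eta)=\min_{z\in C(\eta)}\Big(\sum_i\|x^i(s)-z\|^2\Big)^{1/2}.
\]
By~\eqref{eq:hoffman}, this is Lipschitz in $\eta$ on the set of such games.
Fix $s\ge t/2$, and let $\eta$ be the coordinatewise maximum of
$\bar v(s),\dots,\bar v(s+Q)$. Then $\hat z\in C(\eta)$. Since the values are
bounded, $\|\eta-\bar v(k)\|_\infty\le K/s$ for $s\le k\le s+Q$.

For these $k$ and any $z\in C(\eta)$, the projection inequality gives
$\|x^i(k+1)-z\|^2\le\|w^i(k)-z\|^2-\|u^i(k)\|^2$. Moreover,
\[
\|w^i(k)-z\|^2=\sum_ja_{ij}(k)\big(\|x^j(k)-z\|^2-\|x^j(k)-w^i(k)\|^2\big).
\]
Summing over $i$ and $k$, we obtain $D(s+Q,\eta)^2\le D(s,\eta)^2-\Delta$, where
\[
\Delta=\sum_{k=s}^{s+Q-1}\Big(\sum_{i,j}a_{ij}(k)\|x^j(k)-w^i(k)\|^2
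+\sum_i\|u^i(k)\|^2\Big).
\]
By Assumption~\ref{as:net}, all the points $x^i(k)$ with $s\le k\le s+Q$ are
within $K\sqrt\Delta$ of each other. Since $x^i(s+1)\in X_i(\bar v(s))$, the
point $y(s)$ violates each constraint of $C(\eta)$ by at most
$K(\sqrt\Delta+1/s)$. Hence~\eqref{eq:hoffman} gives
$D(s,\eta)\le K(\sqrt\Delta+1/s)$, and so $\Delta\ge cD(s,\eta)^2-1/s^2$.
Writing $d(s)=D(s,\bar v(s))$, we conclude that for a constant $q\in(0,1)$,
\begin{equation}\label{eq:contract}
d(s+Q)\le q\,d(s)+K/s\qquad\text{for all }s\ge t/2.
\end{equation}

Every bounding set contains a point of norm at most $K$, so each round
increases $\max_i\|x^i(s)\|$ by at most a constant. Thus $d(s)\le Ks$ for
$s\ge t/2$. We iterate~\eqref{eq:contract} from the first $s\ge t/2$ that is
congruent to $t$ modulo $Q$. This gives $d(t)\le Ktq^{t/(2Q)}+K/t\le K_0/t$.
\end{proof}

If the bounding sets are fixed and equal to $X_i(\vm)$, the terms $1/s$ in this
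proof disappear. We then obtain
\begin{equation}\label{eq:static}
D(s+Q,\vm)\le q_0\,D(s,\vm),
\end{equation}
where $q_0\in(0,1)$ depends only on $n$, $\alpha$ and $Q$.

The next lemma recovers the convergence proved in~\cite{BN} and identifies the
coalitions that can still object at a given time.

\begin{lemma}\label{lem:local}
With probability~1, all $x^i(t)$ converge to a common point
$\tilde z\in C(\vm)$. Let $\pi_S=g_S(\tilde z)$. There is $K_1\ge1$ such that,
whenever $\rho(t)\le\delta$:
\begin{itemize}
\item[(a)] $|g_S(x^i(s))-\pi_S|\le K_1\rho(t)$ for all $S$, $i$ and $s\ge t$;
\item[(b)] every $S$ that objects at a time $s\ge t$ has $\pi_S\le K_1\rho(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta_S=\vm_S+\rho(t)$ for all $S$. The core $C(\eta)$ contains $\hat z$,
so by~\eqref{eq:hoffman} it contains a point $z$ within $2\mu\rho(t)$ of
$p(t)$. This point lies in $C(\vm)$ and in $C(\bar v(s))$ for all $s\ge t$. By
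Lemma~\ref{lem:track} and~\eqref{eq:fejer}, we have
$\|x^i(s)-z\|\le K\rho(t)$ for all $i$ and $s\ge t$. Since $\rho(t)\to0$, this
proves convergence and~(a). If $S$ objects at time $s\ge t$, then
$g_S(x^i(s+1))=\xi_S(s)\le\rho(t)$ for some $i$. This gives~(b), after
increasing $K_1$.
\end{proof}

We call $\pi_S\ge0$ the \emph{premium} of $S$.

\section{Finiteness of Objections}\label{sec:finite}

In this section, we show that fluctuating coalitions have positive premiums.
We first find weighted sums of surpluses that are monotone in time. For a
nonempty family $\cT\subseteq\cS$, define the open set
\[
B(\cT)=\Big\{\beta\in(0,1)^{\cT}\ \Big|\
\sum_{R\in\cT}\beta_R\,\tilde e_R'\tilde e_S>0\ \text{ for all }S\in\cT\Big\}.
\]
For $\beta\in\mathbb R^{\cT}$, we write $\beta'W(s)=\sum_{S\in\cT}\beta_SW_S(s)$.

\begin{lemma}\label{lem:ratchet}
Let $\rho(t)\le\delta$ and $0\le r\le\delta/2$. Suppose that a nonempty family
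$\cT$ contains every coalition that objects at or after time $t$, and that
$\pi_S\le r$ for all $S\in\cT$. Then $B(\cT)\neq\emptyset$, and
\[
\beta'W(s)\le K(rs+1)\qquad\text{for all }\beta\in B(\cT)\text{ and }s\ge t.
\]
\end{lemma}

\begin{proof}
For $S\in\cT$, we have $\tilde e_S'(\hat z-\tilde z)\ge\delta/2$. Hence the
point $a$ of minimum norm in the convex hull of $\{\tilde e_S\mid S\in\cT\}$ is
nonzero. It satisfies $a'\tilde e_S\ge\|a\|^2>0$ for all $S\in\cT$. Halving its
convex weights and increasing them slightly gives a point of $B(\cT)$.

Now let $\beta\in B(\cT)$ and $\phi(s)=\sum_{S\in\cT}\beta_Sg_S(y(s))$.
By~\eqref{eq:kkt}, for $s\ge t$ the increment $y(s+1)-y(s)$ is a nonnegative
combination of the vectors $\tilde e_S$ with $S\in\cT$. So $\phi$ is
nondecreasing from time $t$ on, and
$\phi(s)\le\sum_{S\in\cT}\beta_S\pi_S\le mr$. On the other hand,
Lemma~\ref{lem:track} gives $g_S(y(s))\ge\xi_S(s)-K/s$. Combining the two
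bounds and multiplying by $s$ proves the claim.
\end{proof}

The next lemma is classical. Its proof uses the recursion of
Loynes~\cite{Loynes}.

\begin{lemma}\label{lem:ergodic}
Fix a vector $\beta$. Either the laws of $\beta'W(s)$, $s\ge1$, are tight, or
$\sup_s\beta'W(s)=\infty$ with probability~1.
\end{lemma}

\begin{proof}
Set $W(0)=0$, $b_k=\beta'(v(k)-\vm)$ and
$f_k=\sup_{s\ge k}\beta'(W(s)-W(k))$. The event $\{f_0<\infty\}$ is shift
invariant, so it has probability 0 or~1. Suppose it has probability~1. The
sequence $\{f_k\}$ is stationary, and $f_{k-1}=\max\{0,b_k+f_k\}$. Thus
$h_k=f_{k-1}-f_k-b_k$ is nonnegative, stationary and ergodic. Its averages
equal $(f_0-f_s-\beta'W(s))/s$ and tend to zero in probability. By the ergodic
theorem, $h_k=0$ with probability~1. Hence $\beta'W(s)=f_0-f_s$, and these laws
are tight.
\end{proof}

Since $B(\cT)$ is open, it leaves enough freedom to avoid any cancellation
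between the coalitions' noises. This gives our first main result.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:net}--\ref{as:int} hold. Then, with probability~1:
\begin{itemize}
\item[(a)] Every fluctuating coalition has $\pi_S>0$, and $\tau<\infty$.
\item[(b)] If every coalition is constant or fluctuating, as is the case for
i.i.d.\ values, then $\|x^i(t)-\tilde z\|\le\Theta\,q_0^{t/Q}$ for all $i$ and
$t$, with a finite random $\Theta$.
\item[(c)] If every coalition is fluctuating, then $\tilde z$ is in the
relative interior of $C(\vm)$. Moreover, $u^i(t)=0$ and $y(t)=\tilde z$ for all
$i$ and all $t>\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Consider a family $\cT$ that contains a fluctuating coalition and has
$B(\cT)\ne\emptyset$. The vectors $\beta\in\mathbb R^{\cT}$ for which the laws
of $\beta'W(s)$ are tight form a proper linear subspace. Fix a vector of
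$B(\cT)$ outside this subspace. There are finitely many families, so by
Lemma~\ref{lem:ergodic}, with probability~1 we have $\sup_s\beta'W(s)=\infty$
for all the chosen vectors.

On this event, let $\cT=\{S\mid\pi_S=0\}$. By Lemma~\ref{lem:local}(b), only
members of $\cT$ object after some finite time. If $\cT$ contained a
fluctuating coalition, Lemma~\ref{lem:ratchet} with $r=0$ would bound the
chosen sequence $\beta'W(s)$ from above. This is a contradiction, and (a)
follows.

(b) By (a), for all large $s$ we have $g_S(x^i(s+1))>|\xi_S(s)|$ for every $i$
and every fluctuating $S$. Then $x^i(s+1)\in X_i(\vm)$, and only constant
coalitions appear in~\eqref{eq:kkt}. These are the optimality conditions for
$x^i(s+1)=P_{X_i(\vm)}[w^i(s)]$. So the process eventually coincides with the
one for the fixed game $\vm$, and~\eqref{eq:static} applies. For that
process,~\eqref{eq:fejer} gives $\|x^i(s)-\tilde z\|\le2D(s,\vm)$.

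(c) All premiums are positive by (a). No coalition objects after $\tau$, so
\eqref{eq:kkt} gives $u^i(t)=0$, and $y(t)$ no longer changes.
\end{proof}

\section{Time of the Last Objection}\label{sec:tail}

Throughout this section, the games $v(t)$ are i.i.d.\ and at least one
coalition is fluctuating. Let $\pi_{(1)}\le\pi_{(2)}$ be the two smallest
premiums of fluctuating coalitions, with $\pi_{(2)}=\infty$ if there is only
one such coalition. Let $\cF_t$ be generated by the initial allocations and
$v(1),\dots,v(t)$.

\subsection{Assumptions and Preliminaries}

The sharp upper bounds use the following condition. It holds, for example, when
the coalitions' values are independent.

\begin{assumption}\label{as:corr}
The values of two distinct fluctuating coalitions never have correlation $1$ or
$-1$.
\end{assumption}

We need three estimates for random walks. They are of a standard kind
(see~\cite{Feller,DW}), and we prove them in the uniform form that we use.

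\begin{lemma}\label{lem:walk}
Let $Z$ be a random walk with $Z(0)=0$ and bounded i.i.d.\ steps of mean zero.
Let $h,\epsilon\ge0$ and $t\ge1$.
\begin{itemize}
\item[(a)] If $Z$ is real valued, then
$\Pr(Z(k)\ge h+\epsilon k\text{ for some }k)\le e^{-ch\epsilon}$.
\item[(b)] If $Z$ is real valued with positive variance, then
\[
\Pr(Z(k)\le h+\epsilon k\text{ for all }k\le t)\le K(1+h)(\epsilon+t^{-1/2}).
\]
\item[(c)] If $Z$ is planar with nonsingular covariance, there is $\theta>1$,
depending only on the step law, such that
\[
\Pr(Z_1(k)\le h\text{ and }Z_2(k)\le h\text{ for all }k\le t)
\le K\big((1+h)/\sqrt t\,\big)^\theta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $b$ bound the steps. In the real case, let
$\psi(\kappa)=\log\E e^{\kappa Z(1)}$.

(a) Hoeffding's lemma~\cite{Hoeffding} gives $\psi(\kappa)\le\kappa^2b^2/2$.
For $\kappa=2\epsilon/b^2$, the sequence $e^{\kappa(Z(k)-\epsilon k)}$ is
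therefore a supermartingale, and the maximal inequality applies.

(b) We have $\psi(\kappa)\ge c\kappa^2$ on $[0,1]$. Take
$\kappa=K(\epsilon+t^{-1/2})$, with $K$ so large that
$c\kappa^2\ge\kappa\epsilon+1/t$. If $\kappa>1$, there is nothing to prove.
Otherwise, let $\nu$ be the first $k$ with $Z(k)>h+\epsilon k$. Stopping the
martingale $e^{\kappa Z(k)-k\psi(\kappa)}$ at $\nu\wedge t$ gives
\[
1\le e^{\kappa(h+b)}\,\E e^{-(\nu\wedge t)/t}
\le e^{\kappa(h+b)}\big(1-(1-e^{-1})\Pr(\nu>t)\big).
\]
Hence $(1-e^{-1})\Pr(\nu>t)\le\kappa(h+b)$.

(c) After an invertible linear change of variables, the steps have identity
covariance and the negative quadrant lies in a cone
$\Gamma=\{z\mid|z_2|\le\Lambda z_1\}$ with $\Lambda\ge1$. Let
$\Gamma_R=\Gamma+(R,0)$ for a large constant $R$. The event implies that
$Y(k)=z^0+Z(k)$ stays in $\Gamma_R$ for $k\le t$, for a point $z^0\in\Gamma_R$
of norm at most $K(1+h)$. Choose $\theta\in(1,2)$ with
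$\theta(\theta-1)\le1/(2\Lambda^2)$, and let
\[
f(z)=z_1^\theta-\frac{z_1^{\theta-2}z_2^2}{2\Lambda^2}.
\]
On $\Gamma\setminus\{0\}$, we have $z_1^\theta/2\le f(z)\le z_1^\theta$. The
Laplacian of $f$ there is at most $-z_1^{\theta-2}/(2\Lambda^2)$, and the third
derivatives are $O(z_1^{\theta-3})$. For large $R$, a step from $\Gamma_R$
stays in $\Gamma\setminus\{0\}$, and Taylor's formula gives
\[
\E f(z+Z(1))\le f(z)-cz_1^{\theta-2}\qquad\text{for all }z\in\Gamma_R.
\]
Let $\nu$ be the exit time of $Y$ from $\Gamma_R$. It follows that
\[
\Pr\Big(\sup_{k\le\nu}Y_1(k)\ge\sqrt t\Big)\le2f(z^0)t^{-\theta/2},\qquad
\E\sum_{k<\nu}Y_1(k)^{\theta-2}\le Kf(z^0).
\]
If $\nu>t$ and the supremum is less than $\sqrt t$, then the last sum is at
least $t^{\theta/2}$. Markov's inequality completes the proof.
\end{proof}

Let $G_t$ be the event that $\|\xi(s)\|_\infty\le s^{-1/2}\log s$ for all
$s\ge t/2$. These events increase with $t$. By Hoeffding's inequality,
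$\Pr(G_t^c)$ decays faster than every power of $t$. Let
\[
r(t)=2K_1t^{-1/2}\log t .
\]
Fix a large power of two $t_0$ such that, for $t\ge t_0$, the function $r$ is
decreasing, $r(t)\le\delta/2$, and $G_t$ implies $K_1\rho(t)\le r(t)$. By
Lemma~\ref{lem:local}, for $t\ge t_0$ the event $G_t$ implies that
$\rho(t)\le\delta$ and, for all $S$,
\begin{equation}\label{eq:good}
\begin{gathered}
|W_S(t)|\le\sqrt t\log t,\qquad |g_S(y(t))-\pi_S|\le r(t),\\
\pi_S\le r(t)\ \text{ if $S$ objects at or after time $t$.}
\end{gathered}
\end{equation}

\subsection{Upper Bounds}

We first bound the probability of a small premium, with a small loss in the
exponent. Under Assumption~\ref{as:corr}, we also show that two small premiums
are much less likely than one.

\begin{lemma}\label{lem:corner}
For every $\theta'<1$, there is $K$ such that
$\Pr(\pi_{(1)}\le\epsilon)\le K\epsilon^{\theta'}$ for all
$\epsilon\in(0,1]$. Under Assumption~\ref{as:corr}, there are $\gamma>0$ and
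$K$ such that $\Pr(\pi_{(2)}\le\epsilon)\le K\epsilon^{1+\gamma}$ for all
$\epsilon>0$.
\end{lemma}

\begin{proof}
We treat $\pi_{(k)}$ for $k=1,2$ together. Consider a family $\cT$ with
$B(\cT)\neq\emptyset$ that contains at least $k$ fluctuating coalitions. The
covariance matrix of $(v_S(1))_{S\in\cT}$ has rank at least $k$, by
Assumption~\ref{as:corr} when $k=2$. The open set $B(\cT)$ spans
$\mathbb R^{\cT}$. So we can fix $k$ vectors $\beta\in B(\cT)$ for which the
walks $\beta'W$ have a nonsingular joint covariance. Let $\theta=1$ if $k=1$.
If $k=2$, let $\theta>1$ be the smallest exponent given by
Lemma~\ref{lem:walk}(c) for these finitely many planar walks. (If there is no
such family, any $\theta>1$ will do.)

Fix an integer $J>2m+2$, on which the constants may depend. For an integer
$M\ge t_0$, let $t_j=M^j$. Suppose that $G_M$ holds and that
$\pi_{(k)}\le r(t_J)$. The families
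\[
\cT_j=\{S\mid\pi_S\le r(t_j)\},\qquad j=1,\dots,J,
\]
form a decreasing chain, and each contains at least $k$ fluctuating coalitions.
The chain has at most $m$ strict inclusions. Hence $\cT_j=\cT_{j+2}$ for at
least $J-2m-2$ indices $j$.

For such an index, by~\eqref{eq:good}, Lemma~\ref{lem:ratchet} applies to
$\cT_j$ with $t=t_j$ and $r=r(t_{j+2})$. Note that
$t_{j+1}r(t_{j+2})\le K\sqrt{t_j}\log M$. Using the bound on $W(t_j)$
in~\eqref{eq:good}, we find that each vector $\beta$ fixed for $\cT_j$
satisfies
\begin{equation}\label{eq:block}
\beta'(W(s)-W(t_j))\le K\sqrt{t_j}\log M\qquad\text{for }t_j\le s\le t_{j+1}.
\end{equation}

For a given deterministic chain, the events~\eqref{eq:block} for different $j$
involve disjoint sets of samples and are independent. By
Lemma~\ref{lem:walk}(b) or~(c), each has probability at most
$K(M^{-1/2}\log M)^\theta$. The number of chains does not depend on $M$. A
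union bound gives
\[
\Pr(\pi_{(k)}\le r(M^J))\le\Pr(G_M^c)+K(M^{-1/2}\log M)^{\theta(J-2m-2)}.
\]
For small $\epsilon$, take $M=\lfloor\epsilon^{-2/J}\rfloor$, so that
$\epsilon\le r(M^J)$. Since $J$ can be arbitrarily large, we obtain
$\Pr(\pi_{(k)}\le\epsilon)\le K\epsilon^{\theta'}$ for every $\theta'<\theta$.
\end{proof}

Once only one fluctuating coalition is still objecting, it keeps its gains.
This holds even though constant coalitions may continue to object.

\begin{lemma}\label{lem:record}
There is $K_2$ with the following property. If $\rho(t)\le\delta$ and no
fluctuating coalition other than $S$ objects at or after time $t$, then
\[
g_S(x^i(s'))\ge\xi_S(s)-K_2/s\qquad\text{for all $i$ and all }s'\ge s\ge t.
\]
\end{lemma}

\begin{proof}
Let $k$ maximize $\xi_S$ over $[s,s']$, and let $p=p(k)$ be given by
Lemma~\ref{lem:track}. Take $l$ with $k\le l<s'$. Every $R$ with
$\lambda_R^i(l)>0$ is either $S$ or a constant coalition, so
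\[
g_R(x^i(l+1))=\xi_R(l)\le\xi_R(k)\le g_R(p).
\]
By~\eqref{eq:kkt}, $u^i(l)'(p-x^i(l+1))\ge0$. This implies
$\|x^i(l+1)-p\|\le\|w^i(l)-p\|$. By induction, $\|x^i(s')-p\|\le K_0/k$ for all
$i$. Hence $g_S(x^i(s'))\ge\xi_S(k)-K_2/k\ge\xi_S(s)-K_2/s$, with
$K_2=\sqrt nK_0$.
\end{proof}

We now combine the two lemmas. The extra exponent $\gamma$ pays for the rounds
in which several fluctuating coalitions object, and the remaining problem is
one-dimensional.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:int} hold, and let the games $v(t)$ be
i.i.d. Let $T\ge1$ and $\epsilon\in(0,1]$.
\begin{itemize}
\item[(a)] For every $\theta'<1$, there is $K$ such that
$\Pr(\tau\ge T)\le KT^{-\theta'/2}$ and
$\Pr(\pi_{(1)}\le\epsilon)\le K\epsilon^{\theta'}$.
\item[(b)] If Assumption~\ref{as:corr} also holds, there is $K$ such that
\[
\Pr(\tau\ge T)\le K/\sqrt T,\qquad \Pr(\pi_{(1)}\le\epsilon)\le K\epsilon .
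\]
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{eq:good}, on $G_T$ the event $\tau\ge T$ implies
$\pi_{(1)}\le r(T)$. So (a) follows from Lemma~\ref{lem:corner}.

For (b), it suffices to show that
$V=\{\tau\ge T\}\cup\{\pi_{(1)}\le T^{-1/2}\}$ has probability at most
$K/\sqrt T$ for large integers $T$. Below, $t$ ranges over the powers of two
that are at least $t_0$. Let $\zeta$ be the least such $t$ for which $G_t$
holds and $\pi_{(2)}>r(t)$. It is finite with probability~1.

\emph{Step 1: removing the dependence of $\zeta$ on the future.} We construct
events $E_t\in\cF_t$ such that
\begin{equation}\label{eq:Et}
\{\zeta=t\}\subseteq E_t,\qquad \Pr(E_t)\le Kt^{-1/2-\gamma/3}.
\end{equation}
Let $E_{t_0}$ be the whole space. If $\zeta=t>t_0$, then $G_t$ holds, and
either $G_{t/2}$ fails or $\pi_{(2)}\le r(t/2)$. In the first case,
$\|\xi(s)\|_\infty>s^{-1/2}\log s$ for some $s\in[t/4,t/2)$. In the second
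case, by~\eqref{eq:good}, two fluctuating coalitions have
$g_S(y(t))\le2r(t/2)$. Let $E_t$ be the union of these two $\cF_t$-measurable
events. By~\eqref{eq:good} again,
$E_t\subseteq G_{t/2}^c\cup\{\pi_{(2)}\le3r(t/2)\}$. Lemma~\ref{lem:corner}
now gives~\eqref{eq:Et}. In particular, $\Pr(\zeta>T/4)\le K/\sqrt T$.

\emph{Step 2: reduction to one walk.} Suppose that $V$ holds and that
$\zeta=t\le T/4$. Let $S$ be a fluctuating coalition with premium $\pi_{(1)}$.
By~\eqref{eq:good}, no other fluctuating coalition objects at or after time
$t$. With $\Xi_S=\max\{T^{-1/2},\sup_{l\ge T}\xi_S(l)\}$, we claim that
\begin{equation}\label{eq:L}
W_S(s)\le\Xi_S\,s+K_2\qquad\text{for }t\le s\le T.
\end{equation}
If $S$ objects at a time $l\ge T$, this is Lemma~\ref{lem:record} with
$s'=l+1$. If $\pi_S\le T^{-1/2}$, it follows by letting $s'\to\infty$ in that
lemma.

\emph{Step 3: the probability of~\eqref{eq:L}.} Fix $S$ and $t\le T/4$, and
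denote the event~\eqref{eq:L} by $L_{S,t}$. We show that
\begin{equation}\label{eq:cond}
\Pr(L_{S,t}\mid\cF_t)\le\frac{K\sqrt t\log t}{\sqrt T}
\qquad\text{on }\{|W_S(t)|\le\sqrt t\log t\}.
\end{equation}
Let $T'=\lfloor T/2\rfloor$, and split $L_{S,t}$ according to the integer
$j\ge2$ for which $j-1\le\Xi_S\sqrt T<j$. On the $j$th part,
\begin{equation}\label{eq:early}
W_S(s)\le js/\sqrt T+K_2\qquad\text{for }t\le s\le T'.
\end{equation}
Apply Lemma~\ref{lem:walk}(b) to the increments after time $t$, with slope
$j/\sqrt T$, height $h=Kj\sqrt t\log t$, and horizon $T'-t\ge T/8$. It shows
that~\eqref{eq:early} has conditional probability at most
$Kj^2\sqrt t\log t/\sqrt T$.

If $j\ge8+4K_2$, then on the $j$th part there is also $s\ge T$ with
$W_S(s)\ge(j-2)s/\sqrt T$. Together with~\eqref{eq:early} at time $T'$, this
gives
\[
W_S(s)-W_S(T')\ge\Big(\frac j2-2-K_2\Big)\frac{s}{\sqrt T}\ge\frac{js}{4\sqrt T}.
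\]
The event that the outer inequality holds for some $s\ge T$ is independent of
$\cF_{T'}$. By Lemma~\ref{lem:walk}(a), its probability is at most $e^{-cj^2}$.
Since $\sum_jj^2e^{-cj^2}<\infty$, we obtain~\eqref{eq:cond}.

Finally, $\zeta=t$ implies $|W_S(t)|\le\sqrt t\log t$. Combining the three
steps and summing over $S$ and $t$, we find
\[
\Pr(V)\le\frac K{\sqrt T}+\frac K{\sqrt T}\sum_t\Pr(E_t)\sqrt t\log t
\le\frac K{\sqrt T}\Big(1+\sum_tt^{-\gamma/3}\log t\Big).
\]
The last sum runs over powers of two, so it converges.
\end{proof}

Suppose that the hypotheses of part~(b) hold and that all coalitions are
fluctuating. On $G_T\setminus V$, we have $y(T)=\tilde z$, and
Lemma~\ref{lem:track} gives $\|x^i(T)-\tilde z\|\le2K_0/T$. All premiums exceed
$T^{-1/2}$ there. So, with probability at least $1-K/\sqrt T$, every proposal
at time $T$ lies exactly in the core of the unknown game $\vm$.

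\subsection{Lower Bounds}

A lower bound needs a condition on the initial allocations. Players who agree
at the start on a point deep inside the core will never object if the noise is
small. We consider starting points just outside a facet. We say that a
fluctuating coalition $S$ \emph{admits low samples} if, with positive
probability,
\begin{equation}\label{eq:low}
v_S(1)<\vm_S\qquad\text{and}\qquad v_R(1)\le\vm_R\ \text{ for all }R\in\cS.
\end{equation}
This is automatic when the coalitions' values are independent.

\begin{lemma}\label{lem:low}
Let $S$ admit low samples, and let $\epsilon_0>0$. There are $c$ and $K_3$ such
that, for every integer $T\ge1$, the following hold together with probability
at least $c/\sqrt T$:
\begin{itemize}
\item[(i)] $\xi_R(s)\le\epsilon_0$ for all $R$ and $s$;
\item[(ii)] $\xi_S(s)<0$ for all $s\le T$;
\item[(iii)] $\xi_S(s)\le K_3/\sqrt T$ for all $s$.
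\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $k$, to be chosen below, and let $Z(j)=W(k+j)-W(k)$. Let $F$ be
the event that $Z_S(j)\le0$ for all $j\le T$ and
$Z_S(j)-Z_S(T)\le K_3j/\sqrt T$ for all $j>T$. A random walk with mean zero and
finite positive variance stays nonpositive for $T$ steps with probability at
least $c/\sqrt T$ \cite[Sections XII.7 and XVIII.5]{Feller}. The second
requirement in $F$ is independent of the first. By Lemma~\ref{lem:walk}(a), it
has probability at least $1/2$ when $K_3$ is large. Hence
$\Pr(F)\ge c_0/\sqrt T$, where $c_0>0$ does not depend on $k$.

Let $F_j=\{\max_RZ_R(j)>\epsilon_0(k+j)\}$. Hoeffding's inequality gives
$\Pr(F_j)\le me^{-c(k+j)}$. We also have
$\Pr(F\cap F_j)\le Kj\Pr(F_j)/\sqrt T$. For $j\le T/2$, this follows from
Lemma~\ref{lem:walk}(b), applied to the increments of $Z_S$ after step $j$. For
$j>T/2$, it is trivial. Therefore
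$\sum_j\Pr(F\cap F_j)\le Ke^{-ck}/\sqrt T$. Choose $k$, independently of $T$,
so that this is at most $c_0/(2\sqrt T)$.

The first $k$ samples all satisfy~\eqref{eq:low} with a fixed positive
probability, independently of $Z$. If they do, and if $F$ holds while no $F_j$
does, then (i)--(iii) hold.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:net}--\ref{as:int} hold, and let the games $v(t)$ be
i.i.d. Suppose that $S$ admits low samples and defines a facet of $C(\vm)$.
Then there is a nonempty relatively open set $U\subset H$ with the following
property. If all initial allocations lie in $U$ with positive probability,
there is $c>0$ such that, for all $T\ge1$ and $\epsilon\in(0,1]$,
\[
\Pr(\tau\ge T)\ge c/\sqrt T,\qquad \Pr(\pi_{(1)}\le\epsilon)\ge c\,\epsilon .
\]
In particular, $\E\tau=\infty$.
\end{theorem}

\begin{proof}
Let $z^0$ be in the relative interior of the facet. The core is
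full-dimensional, and distinct vectors $\tilde e_R$ never point in the same
direction. Hence $g_R(z^0)>0$ for all $R\ne S$. Choose $z^1\neq z^0$ on the
segment from $z^0$ to $\hat z$, and let $O$ be the open ball in $H$ with center
$z^1$ and radius $2\|z^1-z^0\|$. If $z^1$ is close enough to $z^0$, there is
$\epsilon_0>0$ such that $g_S(z^1)\ge\epsilon_0$ and $g_R>\epsilon_0$ on $O$
for all $R\neq S$. Let $U=\{x\in O\mid g_S(x)<0\}$.

Suppose that all initial allocations lie in $U$ and that (i)--(iii) of
Lemma~\ref{lem:low} hold. By independence, this has probability at least
$c/\sqrt T$. By (i), $z^1\in C(\bar v(s))$ for all $s$. So~\eqref{eq:fejer}
keeps all proposals in $O$, and only $S$ ever objects. Consequently,
\begin{equation}\label{eq:onlyS}
g_S(x^i(s+1))\le\max\{g_S(w^i(s)),\,\xi_S(s)\}\qquad\text{for all $i$ and $s$.}
\end{equation}
By (ii) and induction, $g_S(y(T))<0$. Since $g_S(\tilde z)\ge0$, the average
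must move at or after time $T$, and so $\tau\ge T$. By (iii)
and~\eqref{eq:onlyS}, we also have $\pi_S\le K_3/\sqrt T$. Taking
$T=\lceil K_3^2/\epsilon^2\rceil$ gives the second bound.
\end{proof}

\section{Illustration}\label{sec:example}

We apply the results to the average game in Scenario~I of~\cite{BN}. There are
three players, and $v_N=10$. The values $v_{\{1\}}$ and $v_{\{2\}}$ are
independent and uniform on $[4,7]$ and $[0,3]$. All other coalitions have
value~0. Each player initially claims the whole amount. The pairs $\{2,3\}$,
$\{1,3\}$ and $\{1,2\}$ take turns, in this order, averaging their proposals.

Assumptions~\ref{as:net}--\ref{as:corr} hold, with $\hat z=(6.5,2.5,1)$. By
Theorem~\ref{thm:finite}, the convergence is geometric, and with probability~1
we have $\tilde z_1>5.5$ and $\tilde z_2>1.5$. This is consistent with the
average limit $(5.6,2.2,2.2)$ reported in~\cite{BN}.
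Theorem~\ref{thm:upper}(b) gives $\Pr(\tau\ge T)=O(T^{-1/2})$.

The lower bound also holds from these initial allocations. Consider the event
of Lemma~\ref{lem:low} with $S=\{1\}$ and $\epsilon_0=0.1$. Nobody objects in
round~1. In round~2, the averaged proposals are $(5,2.5,2.5)$ and $(0,5,5)$.
Both lie on the segment
\[
I=\{(a,\,5-a/2,\,5-a/2)\mid0\le a\le5.6\}.
\]
By (i), every constraint except that of $\{1\}$ is slack on $I$ in all rounds.
The segment is parallel to $\tilde e_{\{1\}}$, and an objection of $\{1\}$
raises $a$ to at most $5.6$. So all later proposals stay in $I$, and only
$\{1\}$ objects. Since $g_{\{1\}}(w^i(2))<0$ for all $i$, the argument
after~\eqref{eq:onlyS} applies from round~2. Hence, for all $T\ge1$,
\[
c/\sqrt T\le\Pr(\tau\ge T)\le K/\sqrt T .
\]
In this scenario, the objections of the two fluctuating coalitions end with
probability~1, but the expected time of the last one is infinite.

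\section{Conclusions}\label{sec:concl}

For bounded i.i.d.\ values and a full-dimensional core, sampling noise moves
the agreement strictly inside the constraint of every nonconstant coalition.
After a finite time, the estimation errors have no further effect on the
bargaining. When no two nonconstant values are perfectly correlated, this time
has a tail of order at most $T^{-1/2}$, and the order cannot be improved in
general.

Our constants depend on the game and the network, and we have not estimated
their growth with the number of players. The time $\tau$ is defined in terms of
the future, so the results do not give the players a stopping rule. We leave
open whether $\sqrt T\Pr(\tau\ge T)$ converges, and whether perfectly
correlated values can make it unbounded.

\end{document}
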